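# A Sharp Smoothness Threshold for Instance-Optimal Two-Stage Optimization via Simulation with Noise-Free Matérn Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage optimization via simulation, the cost of a first-stage decision is the expected value of a black-box recourse problem. We ask how many simulation runs an individual problem requires. We assume finitely many first-stage decisions, a noise-free simulator, and a response in a known ball of the Matérn reproducing kernel Hilbert space of smoothness $\nu$. An algorithm must return an $\varepsilon$-optimal first-stage decision and the optimal cost to within $\varepsilon$. Let $d_y$ be the dimension of the second-stage decision.

If $2\nu\ge d_y$, we give an instance-optimal algorithm. On every response of at most half the permitted norm, it matches the best valid algorithm designed for that response, up to logarithmic factors and an additive term equal to the number of first-stage decisions. To the same precision, the optimal cost is an explicit count of cubes. The constants are uniform over all scenario distributions and compact feasible sets in the unit cube.

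If $2\nu<d_y$, we construct a problem with scenario-dependent feasible sets on which, along a sequence of accuracies, every algorithm loses a power of $1/\varepsilon$ on some such response.

## 1 Introduction

A manufacturer chooses capacity before demand is known and schedules production afterwards. When the operating cost comes from an expensive simulator, this leads to two-stage optimization via simulation (OvS),

$$
G^\star=\min_{x\in\mathcal X}G(x),\qquad G(x)=c_0(x)+\mathrm E\,Q(x,\xi),\qquad Q(x,\xi)=\min_{y\in\mathcal Y(x,\xi)}q_x(y,\xi).\tag{1}
$$

Here $x$ is the first-stage decision, $\xi$ is the random scenario, and $y$ is the second-stage decision. One simulation run reveals one value of the unknown response $q$.

Xie, Yi and Zheng [1] proposed fitting one local metamodel of $q_x$ across all scenarios and correcting the estimated cost for the second-stage optimality gap. Their aim was to use a tight budget efficiently. Their guarantee is convergence as the budget tends to infinity, a limit in which every feasible decision is eventually simulated. It leaves open the question behind the method: *how many runs does a given two-stage problem need, and can a single algorithm attain that number on every problem?*

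Three features make this question hard.

1. The importance of a second-stage decision depends on the probability that it is nearly optimal. This probability is unknown, and it depends on all competing decisions.
2. An optimal algorithm cannot in general afford to make the metamodel error negligible. The error left after minimizing and averaging has to be measured.
3. The benchmark is an algorithm that may be told the response in advance and only has to check it.

We work with finite $\mathcal X$, exact simulation outputs, and a known bound on the Matérn-$\nu$ norm of each $q_x$. Both a decision and its cost must be reported. Our contributions are the following.

- When $2\nu\ge d_y$, we characterize the number of runs needed on each response of at most half the permitted norm, and we attain it with one algorithm (Theorem 1). The characterization holds up to logarithmic factors and an additive $|\mathcal X|$. It needs no convexity, no margin condition and no density for $\xi$.
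- We prove that the threshold is sharp when feasible sets may depend on the scenario. For every $\nu<d_y/2$ there is a problem that admits no instance-optimal algorithm (Theorem 2).
- When $2\nu\ge d_y$, we extend the guarantee to responses that are also jointly smooth in $x$. The additive term then depends on the spacing of $\mathcal X$, and we show that it cannot be replaced by a constant (Theorem 3).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the algorithm and its guarantee. Section 5 gives the limits of instance optimality, and Section 6 concludes. Proofs are in the appendix.

## 2 Background

Classical two-stage programming treats the response as known and approximates the expectation by a sample average [3]. Royset and Szechtman [4] divide a computing budget between sampling and optimizing such an average. Şen, Hu and Kuhn [5] use multilevel sampling for multistage nested problems. For a black-box response, the closest works are [1] and the knowledge-gradient method of Buckingham, Couckuyt and Branke [2]. Both give consistency results without a bound on the number of runs.

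Worst-case rates are known for the ingredients of (1). Bull [6] treats one-stage optimization in a Matérn reproducing kernel Hilbert space (RKHS). Randomized integration is covered by Novak [7], and parametric integration by Heinrich and Sindambiwe [8] and Heinrich [9]. These rates describe the hardest member of a class.

Instance optimality [10] asks for optimality on every member. For randomized algorithms, its benchmark is a form of randomized certificate complexity [11, 12]. Bachoc, Cesari and Gerchinovitz [13] characterize the instance cost of certified one-stage Lipschitz optimization up to a logarithm. Zhao [14] removes the logarithm and shows that randomization gains only a constant factor there.

An expectation changes the picture. Baran, Demaine and Katz [15] show that randomized integration of univariate Lipschitz functions must lose a polynomial factor against the instance benchmark. Problem (1) contains an integral of a continuum of optimization problems, so one might expect the same failure. *Theorem 1 shows that a Hilbert norm prevents it when the response is smooth enough.*

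We use several known tools: adaptive dyadic polynomial approximation [16], best-first search [17], multilevel Monte Carlo [8, 18], and successive elimination [19]. The lower bound in Theorem 1 uses local perturbations, as in [13]. The proof of Theorem 2 includes a collision argument of the kind used for Simon's problem [20]. The ideas of sharing a local metamodel and correcting its gap come from [1]. To our knowledge, the complexity measure, the refinement rule of Section 4.2, and the threshold are new.

## 3 Problem Description

Fix $\nu>0$ and dimensions $d_y,d_\xi\ge1$. Put $d=d_y+d_\xi$ and $z=(y,\xi)\in[0,1]^d$. Let $\|\cdot\|$ be the RKHS norm of a fixed Matérn-$\nu$ kernel on $[0,1]^d$. This space is the restriction of $H^s(\mathbb R^d)$ with $s=\nu+d/2$, and the norms are equivalent [21]. We make three assumptions.

1. The set $\mathcal X$ is finite. The cost $c_0$ and the distribution $F$ of $\xi$ are known.
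2. For each $x$, the feasible set $Z_x=\{(y,\xi):y\in\mathcal Y(x,\xi)\}\subset[0,1]^d$ is known and compact. The set $\mathcal Y(x,\xi)$ is nonempty for $F$-almost every $\xi$.
3. The response satisfies $\|q\|:=\max_x\|q_x\|\le1$, and a run at $(x,z)$ returns $q_x(z)$ exactly.

Finite sets $\mathcal Y(x)$, as in [1], are included. We call the known data $(\mathcal X,c_0,F,(Z_x))$ the *layout*. Only simulation runs are counted, and $T$ denotes their number. Competing algorithms may simulate anywhere in the cube, while ours uses only feasible points. Unless stated otherwise, positive constants $c,C$ depend only on the kernel and the dimensions.

A randomized adaptive algorithm is *$(\varepsilon,\delta)$-valid* if, for every $\|q\|\le1$, it stops and with probability at least $1-\delta$ returns $(\widehat x,\widehat G)$ satisfying

$$
G(\widehat x)\le G^\star+\varepsilon,\qquad|\widehat G-G^\star|\le\varepsilon .
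$$

We take $\varepsilon\le1/2$ and $\delta\le1/10$ throughout. The benchmark for a response $q$ is

$$
\mathrm{OPT}(q,\varepsilon)=\inf\{\mathrm E_qT:\ \text{the algorithm is }(\varepsilon,1/10)\text{-valid}\}.
$$

The infimum is taken separately for each $q$. We call a family of valid algorithms, indexed by $\varepsilon$, *instance-optimal* on a layout if

$$
\mathrm E_qT\le\mathrm{polylog}(1/\varepsilon)\,\big[|\mathcal X|+\mathrm{OPT}(q,\varepsilon)\big]\qquad\text{for all }\|q\|\le1/2 .
$$

The restriction to $\|q\|\le 1/2$ leaves room for perturbations. A similar slack appears in [13, 14].

Two observations guide the construction.

**Observation (1).** If a dip hidden in one small cube could lower $G^\star$ by $3\varepsilon$, then every valid algorithm must simulate near that cube with high probability.

**Observation (2).** Squared Sobolev seminorms are superadditive over disjoint cubes. A metamodel therefore cannot have its worst possible error in many cubes at once. This makes the remaining error cheap to estimate by sampling.

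## 4 Multilevel Metamodel-Assisted Two-Stage Optimization

In Sections 4.1 and 4.2 we fix $x$ and omit it from most of the notation.

### 4.1 Local Metamodel Construction

A *cell* $U$ of level $\ell(U)=\ell$ is a dyadic subcube of $[0,1]^d$ with side $h_U=2^{-\ell}$. Cells are half-open, except on the upper faces of the unit cube. We consider only cells that meet the feasible set $Z$.

Fix a smooth function $0\le\phi\le1$ that equals $1$ on $[-1/4,1/4]^d$ and has support in $(-1/2,1/2)^d$.

**Lemma 1.** *There are constants $B,B',D\ge1$, independent of $Z$, with the following properties.*

*(a) Each cell $U$ has at most $D$ nodes in $U\cap Z$ and a linear polynomial interpolation operator $P_U$ at these nodes. For every $\|f\|\le1$,*

$$
|f-P_Uf|\le\beta_Ue_U\ \text{ on }U\cap Z,\qquad\beta_U=Bh_U^\nu .
$$

*The numbers $e_U=e_U(f)\in[0,1]$ increase with $U$, and $\sum e_U^2\le1$ over any family of disjoint cells.*

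*(b) If $h\le2$ and the points $z_i$ are at least $h$ apart in the sup norm, then*

$$
\Big\|\sum_it_i\,\phi\big((\cdot-z_i)/h\big)\Big\|\le B'h^{-\nu}\Big(\sum_it_i^2\Big)^{1/2}.
$$

Write $\beta_\ell=B2^{-\ell\nu}$. The second-stage gap of a cell and its distribution function are

$$
\Delta_U(\xi)=\inf\{q(y,\xi)-Q(\xi):(y,\xi)\in U\cap Z\},\qquad w_U(u)=\Pr\{\Delta_U(\xi)\le u\},
$$

with $\inf\emptyset=\infty$. All such infima below are Borel functions of $\xi$, because their strict sublevel sets are projections of $\sigma$-compact sets.

Following Observation (1), call $U$ *critical at tolerance $\eta$* if $h_U^\nu\,w_U(h_U^\nu)\ge\eta$. The left side is the depth of a dip that fits in $U$, multiplied by the probability that the recourse decision would use it. Let $N_x(\eta)$ be the number of critical cells for $q_x$, over all levels. Our complexity measure is

$$
N(q,\varepsilon)=\sum_{x\in\mathcal X}N_x\big(\varepsilon+G(x)-G^\star\big).\tag{2}
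$$

The constants in this definition do not matter. Let $N_x^\Lambda(\eta)$ count the cells with $\Lambda h_U^\nu w_U(\Lambda h_U^\nu)\ge\eta$.

**Lemma 2.** *For all $\Lambda,\Lambda',t>0$ there is a constant $C$, depending also on these three numbers, such that $1+N_x^\Lambda(t\eta)\le C\,[1+N_x^{\Lambda'}(\eta)]$ for all $\eta>0$.*

### 4.2 Second-Stage Search and Optimality Gap

Fix a tolerance $\eta\le1/2$, and let $L\ge1$ be the first level with $\beta_L\le\eta$. Call a cell *light* if

$$
w_U(6\beta_U)\le\eta/\beta_U .
$$

Every cell of level $L$ is light. A *partition* $\mathcal P$ is a finite family of disjoint cells covering $Z$. The nodes of a cell are simulated when it enters the partition.

For $0\le\ell\le L$, define a metamodel $f_{\mathcal P,\ell}$ on each cell $U\in\mathcal P$ of level $k$ as follows.

- If $k\ge\ell$, use $P_Uq$.
- If $k<\ell$, use the interpolants on the subcells of $U$ of level $\lceil(k+\ell)/2\rceil$.

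*Thus coarse cells are refined at half the speed of $\ell$.* Let

$$
\Phi_{\mathcal P,\ell}(\xi)=\inf_{y\in\mathcal Y(\xi)}f_{\mathcal P,\ell}(y,\xi),\qquad m_U(\xi)=\inf\{P_Uq(y,\xi):(y,\xi)\in U\cap Z\}.
$$

The metamodel is never built in full. To compute $\Phi_{\mathcal P,\ell}(\xi)$, visit the cells of $\mathcal P$ in increasing order of the lower bounds $m_U(\xi)-2\beta_U$. In a visited cell, simulate only the nodes of those subcells that contain a feasible point with scenario $\xi$, and minimize the metamodel there. Stop when the next lower bound is at least the best value found.

**Lemma 3.** *Suppose that every cell of $\mathcal P$ is light or has level $\ell$. Write $\Phi=\Phi_{\mathcal P,\ell}$ and let $\xi\sim F$.*

*(a) For $u\ge\beta_\ell$, we have $\Pr\{|\Phi-Q|>3u\}\le\eta/(9u)$.*

*(b) If every cell is light, then $\mathrm E(\Phi-Q)^2\le\eta\beta_\ell$.*

*(c) If $2\nu\ge d_y$, the search computes $\Phi(\xi)$ with at most $C|\mathcal P|\eta/\beta_\ell$ expected runs.*

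By (b), about $\beta_\ell/\eta$ scenarios suffice to estimate a level-$\ell$ correction to accuracy $\eta$. By (c), all these scenarios together cost only $O(|\mathcal P|)$ runs. Part (c) is the only place where the upper bound needs $2\nu\ge d_y$.

### 4.3 The Procedure

Let $J$ be the first integer with $4\cdot2^{-J}\le\varepsilon$. Let $\lambda$ be the first odd integer above $C_1\log(|\mathcal X|/(\varepsilon\delta))$, where $C_1$ is a sufficiently large constant. All scenario draws are independent, and no point is simulated twice.

> **Algorithm 1.** Start with $\mathcal X'=\mathcal X$. For $j=1,\dots,J$, set $\eta=2^{-j}$, apply Steps (1) and (2) to every $x\in\mathcal X'$, and then apply Step (3).
>
> **Step (1): Build the partition.** Start with $\mathcal P=\{[0,1]^d\}$. For $\ell=0,\dots,L-1$, do the following.
>
> (a) Draw $\lceil\lambda\beta_\ell/\eta\rceil$ scenarios and compute $\Phi_{\mathcal P,\ell}$ at each.
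>
> (b) A scenario $\xi$ *votes* for a level-$\ell$ cell $U\in\mathcal P$ if $m_U(\xi)\le\Phi_{\mathcal P,\ell}(\xi)+10\beta_\ell$.
>
> (c) Replace by its children each level-$\ell$ cell that receives votes from at least a fraction $\eta/(2\beta_\ell)$ of the scenarios.
>
> **Step (2): Correct the gap.** Write $\Phi_\ell=\Phi_{\mathcal P,\ell}$ for the final partition, and let $M_\ell=\lceil16L\beta_{\ell-1}/\eta\rceil$. Compute
>
> $$Y=c_0(x)+\mathrm E\,\Phi_0(\xi)+\sum_{\ell=1}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\big[\Phi_\ell(\xi_{\ell i})-\Phi_{\ell-1}(\xi_{\ell i})\big].$$
>
> Let $\widehat G(x)$ be the median of $\lambda$ independent copies of $Y$.
>
> **Step (3): Eliminate.** Remove from $\mathcal X'$ every $x$ with $\widehat G(x)>\min_{\mathcal X'}\widehat G+4\eta$.
>
> After round $J$, return a minimizer of $\widehat G$ over $\mathcal X'$ and the minimum value.

The term $\mathrm E\,\Phi_0$ needs no further runs, since $\Phi_0$ is determined by the nodes of $\mathcal P$.

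### 4.4 Instance Optimality

We first bound the cost of evaluating one first-stage decision.

**Lemma 4.** *Suppose $2\nu\ge d_y$, and fix $x$ and $\eta\le1/2$. Steps (1) and (2) have a failure event of probability at most $C\eta^{-d/\nu}e^{-\lambda/24}$, outside which $|\widehat G(x)-G(x)|\le2\eta$. Their number of runs $T_x$ satisfies*

$$
\mathrm E\big[T_x\mathbf 1\{\text{no failure}\}\big]\le C\lambda L^2\,[1+N_x(\eta)].
$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $2\nu\ge d_y$, then Algorithm 1 is $(\varepsilon,\delta)$-valid. For every $\|q\|\le1$,*

$$
\mathrm E_qT\le C\log^3(1/\varepsilon)\,\log\frac{|\mathcal X|}{\varepsilon\delta}\,\big[|\mathcal X|+N(q,\varepsilon)\big].
$$

*(b) For every $\nu>0$ and every $\|q\|\le1/2$,*

$$
N(q,\varepsilon)\le C\big[|\mathcal X|+\log(1/\varepsilon)\,\mathrm{OPT}(q,\varepsilon)\big].
$$

*Hence Algorithm 1 is instance-optimal on every layout when $2\nu\ge d_y$. The constants do not depend on the layout or on $q$.*

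The count (2) is easy to evaluate in standard cases. In the next statement, constants may depend on the problem.

**Corollary 1.** *Let $2\nu\ge d_y$, $\|q\|\le1/2$ and $\mathcal Y(x,\xi)=[0,1]^{d_y}$. Suppose that $F$ has a density bounded above and away from zero, and that $G$ has a unique minimizer $x^\star$. As $\varepsilon\to0$, the following hold.*

*(a) We have $N(q,\varepsilon)=O(\varepsilon^{-d/(\nu+d_\xi)})$. This order is attained when $q_{x^\star}$ is constant.*

*(b) Suppose also that $\nu\ge2$ and $q_{x^\star}(y,\xi)-Q(x^\star,\xi)\ge\gamma|y-y^\star(\xi)|^2$, where $\gamma>0$ and $y^\star$ is Lipschitz. Then $N(q,\varepsilon)\asymp\varepsilon^{-d_\xi/(\nu+d_\xi)}$. Every deterministic valid algorithm needs $\Omega(\varepsilon^{-d_\xi/(\nu+d_\xi/2)})$ runs on this response.*

In case (b), the second-stage dimension disappears from the exponent, although the algorithm is not told that the problem is regular. Random sampling is necessary to reach this rate.

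For example, take $\nu=5/2$, $d_y=3$ and $d_\xi=4$ in case (b). Algorithm 1 uses $\varepsilon^{-8/13}$ runs up to logarithms. A deterministic design needs at least order $\varepsilon^{-8/9}$. A plain sample average needs order $\varepsilon^{-2}$ scenarios whenever the recourse cost has positive variance.

## 5 Limits of Instance Optimality

### 5.1 Rough Responses

The condition $2\nu\ge d_y$ belongs to the problem and not only to Algorithm 1.

**Theorem 2.** *Suppose $2\nu<d_y$. There are a layout with $|\mathcal X|=1$ and scenario-dependent feasible sets, a number $\kappa>0$, and a sequence $\varepsilon_j\to0$ with the following property. For every $(\varepsilon_j,1/10)$-valid algorithm there is a response $\|q\|\le1/2$ such that*

$$
\mathrm E_qT\ge\varepsilon_j^{-\kappa}\,\big[1+\mathrm{OPT}(q,\varepsilon_j)\big].
$$

*Together with Theorem 1, this shows that every layout admits an instance-optimal algorithm if and only if $2\nu\ge d_y$.*

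In the construction, scenarios are points of a finite affine plane, and each line offers a group of recourse options to its points. Most scenarios also have a much cheaper private option. Those without one form a union of parallel lines, and the options on these lines matter most. An algorithm that is told the lines can check the response cheaply. Discovering their direction costs polynomially more.

### 5.2 A Global Metamodel

The method of [1] also shares information across first-stage decisions. To model this, let $d_x\ge1$ and let $\mathcal X\subset[0,1]^{d_x}$ have points at least $\varsigma\le1$ apart in the sup norm. Replace Assumption 3's norm bound by $\|q\|_g\le1$, where $\|\cdot\|_g$ is the Matérn-$\nu$ norm on $[0,1]^{d_x+d}$. Let $\mathrm{OPT}_g$ be the benchmark over algorithms valid for this class.

Restriction to a slice does not increase the RKHS norm, so Algorithm 1 remains valid.

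**Theorem 3.** *Suppose $2\nu\ge d_y$.*

*(a) For every layout and every $\|q\|_g\le1/2$, Algorithm 1 satisfies*

$$
\mathrm E_qT\le C\log^4(1/\varepsilon)\,\log\frac{|\mathcal X|}{\varepsilon\delta}\,\big[|\mathcal X|\varsigma^{-d}+\mathrm{OPT}_g(q,\varepsilon)\big].
$$

*(b) There are $\kappa>0$, accuracies $\varepsilon_j\to0$, and for each $j$ a layout with feasible sets depending on $(x,\xi)$, such that every $(\varepsilon_j,1/10)$-valid algorithm has a response $\|q\|_g\le1/2$ with*

$$
\mathrm E_qT\ge\varepsilon_j^{-\kappa}\,\big[1+\mathrm{OPT}_g(q,\varepsilon_j)\big].
$$

For a fixed $\mathcal X$, joint smoothness can therefore save only logarithmic factors and an additive term that does not depend on $\varepsilon$. When first-stage decisions may be arbitrarily dense, no algorithm stays within a power of $\log(1/\varepsilon)$ of the benchmark uniformly over layouts.

## 6 Conclusion

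For noise-free Matérn responses with $2\nu\ge d_y$ and finite $\mathcal X$, the simulation cost of a two-stage problem is governed by its number of critical cells. One algorithm attains this cost, up to logarithms and an additive $|\mathcal X|$, on every response of norm at most $1/2$. Below the threshold, some layouts admit no such algorithm.

The results count simulation runs only. The constants grow with the dimension, and we have not tested the procedure numerically. Theorem 2 uses scenario-dependent constraints, and we do not know whether the threshold is lower when $\mathcal Y$ depends on $x$ alone. We have not treated noisy outputs, or the task of selecting $x$ without estimating its cost.

## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $h_U$, $\beta_U$ | side of cell $U$, and worst interpolation error on it |
| $e_U$ | normalized local Sobolev seminorm |
| $\Delta_U$, $w_U$ | second-stage gap of $U$, and its distribution function |
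| $m_U$, $\Phi_{\mathcal P,\ell}$ | minimum of the interpolant on $U$, and of the whole metamodel |
| $N_x(\eta)$ | number of critical cells at tolerance $\eta$ |
| $L$, $J$, $\lambda$ | finest level, number of rounds, confidence parameter |

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Let $|f|_{s,U}$ be the Sobolev seminorm of order $s$ on $U$, in Slobodeckij form when $s$ is not an integer. Its square is monotone in $U$ and superadditive over disjoint cells. There is a constant $C_0$ with $|f|_{s,[0,1]^d}\le C_0\|f\|$. Put $e_U=|f|_{s,U}/C_0$.

The Bramble–Hilbert lemma for integer and fractional orders [22] states that, on the unit cube, some polynomial $g$ of degree less than $s$ satisfies $\|f-g\|_{H^s}\le C|f|_s$. Since $s>d/2$, Sobolev embedding and rescaling give such a polynomial on each cell with

$$
\sup_U|f-g|\le Ch_U^{\nu}|f|_{s,U}.
$$

Let $D$ be the dimension of this polynomial space. Take a basis $g_1,\dots,g_k$ of its restrictions to $U\cap Z$, so that $k\le D$. Choose nodes $z_1,\dots,z_k\in U\cap Z$ for which $|\det(g_i(z_j))|$ is at least half its supremum. By Cramer's rule, the Lagrange functions are bounded by $2$ on $U\cap Z$. Hence $|f-P_Uf|\le(1+2D)\sup_U|f-g|$ on that set.

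(b) The summands have disjoint supports. For each fixed integer $k\ge0$, the $H^k(\mathbb R^d)$ norm of their sum is therefore at most $Ch^{d/2-k}(\sum t_i^2)^{1/2}$. Apply $\|f\|_{H^s}\le C\|f\|_{L_2}^{1-s/k}\|f\|_{H^k}^{s/k}$ with $k=\lceil s\rceil$. ∎

*Proof of Lemma 2.* Choose an integer $j\ge0$ with $2^{j\nu}\Lambda'\ge\Lambda\max(1,1/t)$. Let $U$ be counted by $N_x^\Lambda(t\eta)$ and have level at least $j$. Let $U'$ be its ancestor $j$ levels up. Since $\Delta_{U'}\le\Delta_U$,

$$
\Lambda'h_{U'}^\nu\,w_{U'}(\Lambda'h_{U'}^\nu)\ge t^{-1}\Lambda h_U^\nu\,w_U(\Lambda h_U^\nu)\ge\eta .
$$

Each $U'$ arises from at most $2^{jd}$ cells $U$. Fewer than $2^{jd}$ cells have level below $j$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By Lemma 1 and the definition of the metamodel, on each $U\in\mathcal P$ we have

$$
|f_{\mathcal P,\ell}-q|\le\rho_U:=\min\big(\beta_U,\sqrt{\beta_U\beta_\ell}\big)\,e_U .
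$$

Fix $\xi$. When $\Delta_U(\xi)$ is finite, the infimum of the metamodel over the feasible $y$ in $U$ is within $\rho_U$ of $Q+\Delta_U$. It can lie below $Q$ only if $\Delta_U\le\beta_U$. Also, the cell containing a true minimizer has $\Delta_U=0$. Therefore

$$
|\Phi-Q|\le\max\{\rho_U:U\in\mathcal P,\ \Delta_U\le\beta_U\}.\tag{3}
$$

Let $R$ be the same maximum restricted to light cells, with $\max\emptyset=0$. Then

$$
\mathrm ER^2\le\sum_{U\text{ light}}\rho_U^2\,w_U(\beta_U)\le\sum_{U\in\mathcal P}\beta_U\beta_\ell e_U^2\,\frac{\eta}{\beta_U}\le\eta\beta_\ell .
$$

This proves (b). In general, (3) gives $|\Phi-Q|\le\max(R,\beta_\ell)$. For $u\ge\beta_\ell$, Markov's inequality then gives

$$
\Pr\{|\Phi-Q|>3u\}\le\frac{\eta\beta_\ell}{9u^2}\le\frac{\eta}{9u},
$$

which is (a).

For (c), note that $|f_{\mathcal P,\ell}-P_Uq|\le2\beta_U$ on $U\cap Z$. The lower bounds used by the search are thus valid, and the search returns $\Phi$.

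Every visited cell satisfies $m_U-2\beta_U\le\Phi$. Otherwise a cell attaining $\Phi$ would have a smaller lower bound and would have been visited earlier, and the search would have stopped before $U$. Since $\Delta_U\le m_U+\beta_U-Q$, a visit implies

$$
\Delta_U\le\Phi-Q+3\beta_U .
$$

Only cells of level $k<\ell$ need new runs, and these cells are light. By (a) with $u=\beta_k$, such a cell is visited with probability at most

$$
w_U(6\beta_k)+\Pr\{\Phi-Q>3\beta_k\}\le2\eta/\beta_k .
$$

Put $k'=\lceil(k+\ell)/2\rceil$. At most $2^{(k'-k)d_y}$ subcells of level $k'$ contain a point with scenario $\xi$. Because $d_y\le2\nu$, the cost of a visit is at most

$$
D2^{(k'-k)d_y}\le D2^{d_y/2}\,2^{(\ell-k)\nu}=D2^{d_y/2}\beta_k/\beta_\ell .
$$

Multiply the last two bounds and sum over $\mathcal P$. ∎

*Proof of Lemma 4.* We show that, unless a failure has occurred, two properties hold at the start of pass $\ell$ of Step (1).

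- Every cell of $\mathcal P$ of level below $\ell$ is light.
- Every cell split so far satisfies $w_U(14\beta_U)\ge\eta/(8\beta_U)$.

Both hold for $\ell=0$. Suppose they hold at pass $\ell$, and condition on the past. Put $\pi=\eta/\beta_\ell<1$. For a level-$\ell$ cell $U\in\mathcal P$, let $v_U$ be the probability that a scenario votes for it.

By Lemma 3(a), we have $|\Phi-Q|\le3\beta_\ell$ outside an event of probability at most $\pi/9$. Outside that event, $\Delta_U\le6\beta_\ell$ implies $m_U\le Q+7\beta_\ell\le\Phi+10\beta_\ell$, which is a vote. Conversely, a vote implies $\Delta_U\le14\beta_\ell$. Thus

$$
w_U(6\beta_\ell)-\pi/9\le v_U\le w_U(14\beta_\ell)+\pi/9 .\tag{4}
$$

Declare a failure if a cell with $v_U\ge3\pi/4$ is not split, or if a cell with $v_U\le\pi/4$ is split. The pass uses at least $\lambda/\pi$ scenarios, and its threshold is $\pi/2$. Chernoff's bound gives a failure probability of at most $e^{-\lambda/24}$ per cell. At most $2^{Ld}\le C\eta^{-d/\nu}$ cells are ever tested.

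Suppose there is no failure. By (4), a cell that is not split has $w_U(6\beta_\ell)\le3\pi/4+\pi/9\le\pi$, so it is light. A cell that is split has $w_U(14\beta_\ell)\ge\pi/4-\pi/9\ge\pi/8$. This completes the induction. Cells of level $L$ are always light, so the final partition consists of light cells.

Every split cell is counted by $N_x^{14B}(\eta)$. Until a failure occurs, Lemma 2 therefore gives

$$
|\mathcal P|\le1+2^dN_x^{14B}(\eta)\le C[1+N_x(\eta)].\tag{5}
$$

By Lemma 3(c), a pass begun before any failure costs at most $C\lambda|\mathcal P|$ expected runs. This includes the nodes of the new children.

Now condition on a successful Step (1). Lemma 3(b) gives

$$
|\mathrm EY-G(x)|\le\sqrt{\eta\beta_L}\le\eta,\qquad\operatorname{Var}Y\le\sum_{\ell=1}^L\frac{4\eta\beta_{\ell-1}}{M_\ell}\le\frac{\eta^2}4 .
$$

Hence $\Pr\{|Y-G(x)|>2\eta\}\le1/4$. By Hoeffding's inequality, the median is off by more than $2\eta$ with probability at most $e^{-\lambda/8}$. Count this as a failure too.

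By Lemma 3(c), the expected cost of Step (2) is at most

$$
C\lambda\sum_{\ell=1}^LM_\ell\,|\mathcal P|\,\eta/\beta_\ell\le C\lambda L^2|\mathcal P| .
$$

Add the $L$ passes of Step (1) and apply (5). ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $\eta_x=\varepsilon+G(x)-G^\star$.

(a) Every tolerance used exceeds $\varepsilon/8$, so $J,L\le C\log(1/\varepsilon)$. By Lemma 4, the probability of any failure is at most $C|\mathcal X|J\varepsilon^{-d/\nu}e^{-\lambda/24}$. Choose $C_1$ so that this is at most $\delta\varepsilon^{d/\nu}$.

Suppose no failure occurs. In a round with tolerance $\eta$, all estimates are within $2\eta$ of the truth. Hence no minimizer of $G$ is eliminated, and every survivor has $G(x)-G^\star\le8\eta$. In the last round,

$$
G(\widehat x)-G^\star\le4\cdot2^{-J}\le\varepsilon,\qquad|\widehat G-G^\star|\le2\cdot2^{-J}\le\varepsilon .
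$$

This proves validity.

Suppose $x$ is evaluated in round $j\ge2$ and no earlier round has failed. Then $G(x)-G^\star\le16\cdot2^{-j}$ and $\varepsilon<8\cdot2^{-j}$, so $2^{-j}\ge\eta_x/24$. Lemma 2 gives

$$
1+N_x(2^{-j})\le C[1+N_x(\eta_x)].
$$

The same bound holds for $j=1$, since $N_x(1/2)\le C$. Summing Lemma 4 over $j$ and $x$ yields

$$
\mathrm E\big[T\mathbf 1\{\text{no failure}\}\big]\le C\lambda\log^3(1/\varepsilon)\,\big[|\mathcal X|+N(q,\varepsilon)\big].
$$

The algorithm simulates only nodes of cells of level at most $L$, each at most once. So $T\le C|\mathcal X|\varepsilon^{-d/\nu}$ always, and failures add at most $C|\mathcal X|$ to $\mathrm ET$.

(b) Let $\Lambda=1/(4B')$, and let $U$ be a cell counted by $N_x^\Lambda(3\eta_x)$, with centre $z_U$. Define $q'$ by changing only $q_x$:

$$
q'_x=q_x-2\Lambda h_U^\nu\,\phi\big((\cdot-z_U)/(2h_U)\big).
$$

Lemma 1(b) gives $\|q'\|\le1$. The bump equals $1$ on $U$. So the recourse cost never rises, and it falls by at least $\Lambda h_U^\nu$ whenever $\Delta_U\le\Lambda h_U^\nu$. Consequently $G(x)$ falls by at least $3\eta_x$, and the optimal value falls by at least $3\varepsilon$. No output is correct for both $q$ and $q'$.

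Run a valid algorithm on $q$ and on $q'$ with the same random seed. The two executions coincide unless the first simulates $q_x$ in the open cube of side $2h_U$ centred at $z_U$. Validity forces this event to have probability at least $4/5$.

A point lies in at most $2^d$ such cubes at each level. Counted cells satisfy $\Lambda h_U^\nu\ge3\varepsilon$, so they occupy at most $C\log(1/\varepsilon)$ levels. Summing over $x$ and $U$ gives

$$
\sum_xN_x^\Lambda(3\eta_x)\le C\log(1/\varepsilon)\,\mathrm E_qT .
$$

Finally, Lemma 2 gives $N_x(\eta_x)\le C[1+N_x^\Lambda(3\eta_x)]$. ∎

*Proof of Corollary 1.* Each $x\ne x^\star$ contributes a bounded amount to (2). For $x^\star$ we have $w_U\le Ch_U^{d_\xi}$, so critical cells have $h_U\ge c\varepsilon^{1/(\nu+d_\xi)}$. For a constant response we also have $w_U(0)\ge ch_U^{d_\xi}$ for every cell. This proves (a).

In case (b), a critical cell of side $h$ contains a point within $\gamma^{-1/2}h^{\nu/2}\le Ch$ of the graph of $y^\star$. There are $O(h^{-d_\xi})$ such cells. Conversely, the graph meets $O(1)$ cells above each dyadic scenario cube of side $h$. One of them has $w_U(0)\ge ch^{d_\xi}$, and it is critical once $h^{\nu+d_\xi}\ge C\varepsilon$. This gives the order of $N$.

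Now let a deterministic valid algorithm use $n$ runs on $q$. Choose a dyadic $h$ with $h^{-d_\xi}\asymp n+1$ such that at least half the scenario cubes of side $h$ contain no simulated scenario. For each of these cubes, with centre $\xi_i$, subtract from $q_{x^\star}$ a bump of width $h$ centred at $(y^\star(\xi_i),\xi_i)$, with height

$$
t=h^{\nu+d_\xi/2}/(2B').
$$

By Lemma 1(b), the new response has norm at most $1$, and it produces the same execution. Since $y^\star$ is Lipschitz, its graph lies where the bump is at full height over a fixed fraction of each cube. The optimal value thus falls by at least $ct$. Validity requires $ct\le2\varepsilon$, which is the claimed bound on $n$. ∎

## Appendix E. Proof of Theorem 2

To bound $\mathrm{OPT}$ from above, we need a cheap test of whether the true response is close to a given one. In the next lemma, $r$ is the difference between the two.

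**Lemma 5.** *Let a finite set $Z$ be covered by disjoint cells $V$, called blocks. For $\ell\ge\ell(V)$, let $n_{V,\ell}$ be the number of level-$\ell$ subcells of $V$ that meet $Z$. Let weights $\omega_{V,\ell}\ge0$ and a tolerance $\eta>0$ be given. There is a random set $A\subset Z$ with*

$$
\mathrm E|A|\le C\sum_V\Big(1+\eta^{-2}\sum_{\ell\ge\ell(V)}n_{V,\ell}\,\omega_{V,\ell}^2\,\beta_\ell^2\Big)\tag{6}
$$

*and the following property. Suppose $\|r\|\le2$ and $r$ vanishes on $A$ with probability greater than $1/10$. Put $t_V=\max_{V\cap Z}|r|$. Then there are levels $\ell_V\ge\ell(V)$ and numbers $e_V$ with $\sum e_V^2\le1$ such that*

$$
t_V\le2\beta_{\ell_V}e_V,\qquad\sum_V\omega_{V,\ell_V}t_V\le\eta/2 .\tag{7}
$$

*Proof.* Put the nodes of every block in $A$. Then, independently for each pair $(V,\ell)$, add the nodes of all level-$(\ell+1)$ subcells of $V$ with probability

$$
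\pi_{V,\ell}=\min\big(1,\ 48\,\omega_{V,\ell}^2\beta_\ell^2/\eta^2\big).
$$

Since $n_{V,\ell+1}\le2^dn_{V,\ell}$, the bound (6) follows.

Blocks with $t_V=0$ can be ignored. For any other block, let $\ell_V$ be the first $\ell\ge\ell(V)$ such that $r$ is nonzero at a node of a level-$(\ell+1)$ subcell. It exists because every point of the finite set $Z$ is a node at fine enough levels.

The function $r$ vanishes at the nodes of $V$, since these always belong to $A$. By the choice of $\ell_V$, it therefore vanishes at all level-$\ell_V$ nodes in $V$. Lemma 1(a), applied to $r/2$, gives the first inequality in (7).

We also have $\prod_V(1-\pi_{V,\ell_V})>1/10$. So each $\pi_{V,\ell_V}$ is below $1$, and their sum is below $3$. This gives $\sum_V\omega_{V,\ell_V}^2\beta_{\ell_V}^2\le\eta^2/16$. The Cauchy–Schwarz inequality now gives the second inequality in (7). ∎

*Proof of Theorem 2.* Let $c_0=0$, and write $G_q$ for the cost of the single first-stage decision under the response $q$. Steps 1–3 construct and analyse a finite layout for each large prime $p$. Step 4 combines these layouts into one.

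**Step 1: A finite layout.** Set

$$
\theta=\frac{d_y}{2\nu}-1>0,\qquad\alpha=\frac{\min(1,\theta)}{32},\qquad K=\lceil p^{1-\alpha}\rceil,
$$

$$
\eta=p^{-2-5\nu},\qquad a=p^{1/8}\eta,\qquad b=6p\eta/K .
$$

Let $h_1,h_2$ be the smallest powers of two with $h_1^\nu\ge4B'pa$ and $h_2^\nu\ge4B'\sqrt K\,b$. Let $n_1\asymp p^{5/2}$ and $n_2\asymp p^2$ be powers of $2^{d_y}$. Then

$$
n_1h_1^{2\nu}/\eta^2\asymp p^{19/4},\qquad n_2h_2^{2\nu}/\eta^2\asymp p^4/K .\tag{8}
$$

The affine plane $\mathbb F_p^2$ has $p^2$ points and $p(p+1)$ lines, in $p+1$ directions. Assign disjoint dyadic cubes of $y$-space to its points and lines. The cube of a point consists of $n_1$ small cubes of side $h_1$. The cube of a line consists of $n_2$ small cubes of side $h_2$. Call the centres of the small cubes *sites*.

Since $h_1,h_2=O(p^{-5})$, the assigned cubes have side $O(p^{-5/2})$. For large $p$ they fit inside any prescribed dyadic cube.

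Represent the points $i$ of the plane by distinct, equally likely scenarios $\xi_i\in(0,\zeta)^{d_\xi}$. Here $\zeta>0$ is any number small enough that $\zeta\le h/4$ and $p\zeta^{2\nu}\le h^{2\nu}$ for $h=h_1,h_2$. Let $\mathcal Y(\xi_i)$ consist of the sites of $i$ and the sites of all lines through $i$.

A *dip of depth $t$* at a site $y_0$ is the function $-t\phi((z-(y_0,0))/h)$, where $h$ is the side of the small cube of $y_0$. It equals $-t$ at every $(y_0,\xi_i)$. It vanishes when $y$ is outside that small cube.

Choose a direction uniformly, and then a uniform set $\mathcal S$ of $K$ lines in that direction. Let $S$ be the union of these lines, so that $|S|=Kp$. Independently, choose a uniform *secret site* for every point and every line. Define two responses.

- The response $q$ has a dip of depth $a$ at the secret site of each point outside $S$.
- The response $q'$ has the same dips, and also a dip of depth $b$ at the secret site of each line in $\mathcal S$.

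Lemma 1(b) gives $\|q\|\le1/4$ and $\|q'\|\le1/2$. In passing from $q$ to $q'$, the recourse cost of each scenario in $S$ falls from $0$ to $-b$, and no recourse cost rises. Hence

$$
G_{q'}\le G_q-bK/p=G_q-6\eta .\tag{9}
$$

**Step 2: Each $q$ is cheap to check.** Fix a realization of $q$. For each point and each line, take as block the cell whose $y$-face is the assigned cube and whose $\xi$-face has a corner at the origin. We identify a block with its point or line. Apply Lemma 5 with

$$
\omega_{V,\ell}=\begin{cases}p^{-2}&\text{if }V\text{ is a point},\\ p^{-1}&\text{if }V\text{ is a line and }\beta_\ell^2>pa\eta/8,\\ |V\cap S|\,p^{-2}&\text{if }V\text{ is a line and }\beta_\ell^2\le pa\eta/8.\end{cases}
$$

Let $r$ be as in that lemma. Under $q$, the secret site of $i$ is optimal for scenario $i$. If $i\notin S$, the sites of all lines are worse by $a$. Adding $r$ therefore changes the recourse cost of $i$ by at most

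$$
t_i+\sum_{\text{lines }V\ni i}t_V\,\mathbf 1\{i\in S\text{ or }t_V>a\}.
$$

Average this over $i$. Each block contributes at most $\omega_{V,\ell_V}t_V$, except for lines with $t_V>a$ and $\beta_{\ell_V}^2\le pa\eta/8$. By (7), such a line contributes

$$
\frac{t_V}p\le\frac{t_V^2}{ap}\le\frac{4\beta_{\ell_V}^2e_V^2}{ap}\le\frac\eta2\,e_V^2 .
$$

Summing over blocks and using (7) again gives

$$
|G_{q+r}-G_q|\le\eta .\tag{10}
$$

We next bound $\mathrm E|A|$. Consider a block with $n$ sites at spacing $h$. For $2^{-\ell}\ge h$,

$$
n_{V,\ell}\beta_\ell^2=B^2nh^{2\nu}(2^\ell h)^{2\nu\theta}.
$$

For $\zeta\le2^{-\ell}<h$ we have $n_{V,\ell}=n$, and at finer levels $n_{V,\ell}\le np$. Since $\theta>0$, the resulting geometric series give

$$
\sum_\ell n_{V,\ell}\beta_\ell^2\le Cnh^{2\nu}.
$$

For a line, the levels with $\beta_\ell^2>pa\eta/8$ satisfy $(2^\ell h_2)^{2\nu}\le Cp^{\alpha-1/8}\le Cp^{-1/16}$. Their part of this sum is thus at most $Cp^{-\theta/16}n_2h_2^{2\nu}\le Cp^{-2\alpha}n_2h_2^{2\nu}$.

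A line outside $\mathcal S$ meets $S$ in at most $K$ points. By (8), the contributions to (6) are therefore bounded as follows, up to constants.

| Source | Bound |
|---|---|
| the term $1$ for each block | $p^2$ |
| points | $p^2\cdot p^{-4}\cdot p^{19/4}=p^{11/4}$ |
| lines in $\mathcal S$ | $K\cdot p^{-2}\cdot p^4/K=p^2$ |
| other lines, $\beta_\ell^2\le pa\eta/8$ | $p^2\cdot K^2p^{-4}\cdot p^4/K=p^2K$ |
| other lines, $\beta_\ell^2>pa\eta/8$ | $p^2\cdot p^{-2}\cdot p^{4-2\alpha}/K\le p^{3-\alpha}$ |

Consequently

$$
\mathrm E|A|\le Cp^{3-\alpha}.\tag{11}
$$

**Step 3: The responses $q$ and $q'$ are hard to distinguish.** Let $T_0=\lfloor cp^3\rfloor$ with $c$ small. We claim that, for any algorithm run with a common seed on $q$ and $q'$, the first $T_0$ runs agree with probability at least $3/4$.

Say that a run *touches* a site if its $y$-coordinate lies in the small cube of that site. The answer to a run is determined by the depth of the dip at the touched site, and it is zero if no site is touched. A *hit* is a run that touches the secret site of a point for the first time.

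Let $u_1,\dots,u_p$ be a uniform ordering of $K$ ones and $p-K$ zeros, and put $u_t=0$ for $t>p$. Define an *ideal execution* of at most $T_0$ runs as follows. Lines have no dips. The point of the $t$-th hit has a dip exactly when $u_t=0$. This execution is independent of the hidden direction and of the secret sites of the lines.

Couple it with the execution on $q$ by generating $\mathcal S$ gradually. When a hit occurs on a line of the hidden direction that has no mark yet, give that line the next unused $u_t$. After $T_0$ runs, or on stopping, give the remaining marks to the remaining lines in a fixed order. Let $\mathcal S$ be the set of lines marked $1$. By exchangeability, $\mathcal S$ is uniform given the seed, the direction and the secret sites.

The ideal execution agrees with the executions on both $q$ and $q'$ unless one of the following occurs in it.

(i) Two hit points lie on a common line of the hidden direction.

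(ii) It touches the secret site of a line of the hidden direction.

Event (ii) has probability at most $T_0/((p+1)n_2)$. This is at most $1/10$ when $c$ is small.

For (i), consider a run in the cube of a point that has received at most $n_1/2$ earlier runs. It is a hit with conditional probability at most $2/n_1$. At most $2T_0/n_1$ points receive more runs than that, and each is hit at most once. The expected number of hits is thus at most $4T_0/n_1$.

For small $c$, Markov's inequality shows that there are at most $\sqrt p/5$ hits with probability at least $9/10$. Such hits determine at most $p/50$ of the $p+1$ directions. So (i) has probability at most $1/10+1/50$, and the claim follows.

**Step 4: One layout.** Choose primes $p_1<p_2<\cdots$ inductively, and write $\eta_j=p_j^{-2-5\nu}$. Place the $j$-th finite layout in the region $y\in[2^{-j},2^{1-j})^{d_y}$, with scenarios distinct from all earlier ones. Give it weight $\mu_j$, where $\mu_1=1$ and $\mu_{j+1}=\mu_j\eta_j^2$. Take $p_j$ so large that $\mu_j\ge1/p_j$ and that the earlier layouts together have at most $p_j$ feasible points.

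Let $F$ be the mixture with normalized weights $\bar\mu_j\in[\mu_j/2,\mu_j]$. Let $Z$ be the union of the feasible sets together with the origin, which is a compact set. Put $\varepsilon_j=2\bar\mu_j\eta_j$.

The responses $q,q'$ of the $j$-th layout vanish on all the other layouts. For large $j$, a function of norm at most $2$ can change the total contribution of the later layouts by at most $C\bar\mu_j\eta_j^2\le\bar\mu_j\eta_j$.

Given $q$, consider the following algorithm. Simulate all points of the earlier layouts and the set $A$ of Step 2. If every answer agrees with $q$, report $G_q$. Otherwise simulate the whole $j$-th layout, and report the exact contribution of the first $j$ layouts.

The second answer is always within $\varepsilon_j$ of the truth. By (10), the first answer is within $\varepsilon_j$ for every response that produces it with probability greater than $1/10$. So the algorithm is valid, and (11) gives

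$$
\mathrm{OPT}(q,\varepsilon_j)\le Cp_j^{3-\alpha}\qquad\text{for every realization of }q .
$$

Now take any valid algorithm. By (9), the values of $q$ and $q'$ in the combined layout differ by at least $3\varepsilon_j$. If the algorithm stops within $T_0$ runs on $q$ and the two executions agree, it is wrong on one of them. By Step 3, it stops within $T_0$ runs with probability at most $1/4+2/10<1/2$. Hence some realization of $q$ has $\mathrm E_qT\ge T_0/2\ge cp_j^3$.

For this realization, $\mathrm E_qT\ge cp_j^\alpha[1+\mathrm{OPT}(q,\varepsilon_j)]$. Since $\varepsilon_j\ge p_j^{-3-5\nu}$, the theorem holds for any $\kappa<\alpha/(3+5\nu)$ after discarding finitely many $j$. ∎

## Appendix F. Proof of Theorem 3

In this appendix, Lemmas 1(b) and 5 are used in dimension $d_x+d$, with the corresponding constants.

(a) Repeat the proof of Theorem 1(b), using bumps of width $2h_U$ centred at $(x,z_U)$ in the joint cube. When $2h_U\le\varsigma$, bumps belonging to different $x$ have disjoint supports, so the overlap bound is unchanged. For each $x$, only $O(\varsigma^{-d})$ cells have $2h_U>\varsigma$. Hence

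$$
N(q,\varepsilon)\le C\big[|\mathcal X|\varsigma^{-d}+\log(1/\varepsilon)\,\mathrm{OPT}_g(q,\varepsilon)\big].
$$

Now apply Theorem 1(a).

(b) Fix a power of two $k>2\nu+2$, and let $n$ be a large power of two. Put

$$
h=\frac1{kn},\qquad a=\frac{h^{\nu+1/2}}{2B'},\qquad\varepsilon=\frac{2^{-k}a}6 .
$$

Take the $kn$ sites $y=((m+\tfrac12)h,0,\dots,0)$ with $0\le m<kn$, and label them by $\{1,\dots,k\}\times\mathbb Z_n$. Label the first-stage decisions by $\mathbb Z_n^k$, and label $n$ equally likely scenarios by $\mathbb Z_n$. Place the decisions and the scenarios at distinct points with all coordinates in $[0,\zeta)$, where $\zeta\le h/4$ is sufficiently small. Let $c_0=0$ and

$$
\mathcal Y(x,\xi)=\{(i,x_i+\xi):1\le i\le k\}.
$$

For each $x$, these $n$ sets partition the sites. A dip at a site $y_0$ now means a negative bump of width $h$ and depth $a$ centred at $(0,y_0,0)$. By Lemma 1(b), any pattern of dips has norm at most $1/2$.

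*Lower bound.* Let $q$ have a dip at each site independently with probability $1/2$. For $q'$, choose $x^\circ\in\mathcal X$ uniformly, and condition each set $\mathcal Y(x^\circ,\xi)$ to contain an odd number of dips. The optimal value for $q'$ is then $-a$.

For $q$, Hoeffding's inequality and a union bound over $\mathcal X$ show that, with probability $1-o(1)$, every $x$ has no feasible dip in at least a fraction $2^{-k-1}$ of the scenarios. The optimal value for $q$ is then at least $-a+3\varepsilon$.

Reveal each site when it is first touched. Use the same fair bit for $q$ and $q'$, unless the site is the last unrevealed member of some $\mathcal Y(x^\circ,\xi)$. The executions agree until such a set is completed, and the execution on $q$ is independent of $x^\circ$.

With $T_0$ touched sites there are at most $T_0^k$ candidate sets. Each is a feasible set of $x^\circ$ with probability at most $n^{1-k}$. For $T_0=\lfloor n^{1-1/k}/2\rfloor$, the executions therefore differ within $T_0$ runs with probability at most $2^{-k}\le1/16$. As in Appendix E, every valid algorithm has $\mathrm E_qT\ge T_0/2$ for some realization of $q$.

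*Upper bound on the benchmark.* Let $H$ be a power of two with $H^{\nu+1}\asymp\varepsilon$. Then $H\ge h$ for large $n$. Use as blocks the $1/H$ cells of side $H$ that contain the feasible points, and apply Lemma 5 with $\omega_{V,\ell}=kH$ and tolerance $\varepsilon$.

Each block has $H/h$ sites. For every $x$, each site is feasible with probability $1/n$. So for $r$ as in Lemma 5,

$$
|G_{q+r}(x)-G_q(x)|\le\sum_VkH\,t_V\le\varepsilon/2\qquad\text{for all }x .
$$

It follows that the following algorithm is valid. Simulate $A$, and return the exact solution for $q$ if all answers agree with $q$. Otherwise simulate every feasible point and solve the problem exactly.

For $2^{-\ell}\ge\zeta$ we have $n_{V,\ell}\le H\min(2^\ell,1/h)$. The finer levels contribute a negligible amount when $\zeta$ is small. Since $2\nu\ge1$, this gives $\sum_\ell n_{V,\ell}\beta_\ell^2\le CH^{2\nu}\log n$. By (6),

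$$
\mathrm{OPT}_g(q,\varepsilon)\le CH^{-1}\log n\le Cn^{1-1/(2\nu+2)}\log n .
$$

Because $1/k<1/(2\nu+2)$ and $\varepsilon\asymp n^{-\nu-1/2}$, the lower bound exceeds this by a positive power of $1/\varepsilon$. ∎
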